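# Actively Learning $\mathcal{EL}$-Concepts under Ontologies with Sparse Membership Queries: A Trichotomy and a Tight Treewidth Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Funk, Jung, and Lutz showed that $\mathcal{EL}$-concepts are polynomial time learnable under $\mathcal{EL}^r$-ontologies from equivalence queries and membership queries on arbitrary ABoxes. We determine what it costs to restrict the shape of these ABoxes. Let $N$ bound the sizes of target, ontology, signature, and counterexamples, and let the cost be the total size of the membership queries plus the number of equivalence queries.

(1) For ABoxes from a proper minor-closed class of graphs, the optimal worst-case cost is $N^{\Theta(\log N)}$ if the class contains all graphs of treewidth two, and $2^{N^{\Theta(1)}}$ otherwise. In particular, $\mathcal{EL}$-concepts are not polynomial query learnable from subsumption and equivalence queries.

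(2) For ABoxes of treewidth at most $k$, where $2\le k\le\varepsilon N^2$, the optimal cost is $(N^2/k)^{\Theta(\log N)}$. Quadratic treewidth is necessary and sufficient for polynomial learnability.

The lower bounds are unconditional. They use $\mathcal{EL}$-ontologies that grow with $N$, and they hold even if hypotheses may be arbitrary conjunctive queries and all counterexamples are concepts of role depth one.

## 1 Introduction

Exact learning [Angluin, 1988] models the construction of a logical formula as a dialogue between a learner and an oracle. In ontology engineering, the oracle is typically a domain expert who has to understand every question, so the form of the questions matters. The traditional question about a description logic (DL) concept is a *subsumption query*: is every instance of this concept an instance of the target? Without an ontology, subsumption and equivalence queries suffice to learn CLASSIC concepts in polynomial time [Frazier and Pitt, 1996].

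Funk, Jung, and Lutz [2021] proved that $\mathcal{EL}$-concepts are polynomial time learnable in the presence of an $\mathcal{EL}^r$-ontology. Their membership queries are considerably more complex than subsumption queries. The ABoxes are cut from a product of two finite models of the ontology, and they can be highly cyclic even if the target and all counterexamples are trees. This paper asks how far the result can be improved in this respect. Do tree-shaped ABoxes suffice, which would amount to subsumption queries? If not, do planar ABoxes, or ABoxes of small treewidth?

We use the protocol of Funk et al. with one change. The learner knows an ontology $\mathcal O$ and a signature $\Sigma$ that includes the symbols of $\mathcal O$. It has to identify an $\mathcal{EL}$-concept $C_T$ over $\Sigma$. A *membership query* $(\mathcal A,a)$ asks whether $\mathcal A,\mathcal O\models C_T(a)$. An *equivalence query* proposes a unary conjunctive query (CQ) as a hypothesis. The oracle either confirms that it is equivalent to $C_T$ under $\mathcal O$, or returns an ABox and an individual on which the two disagree. The change is that the graph of every ABox in a membership query must belong to a prescribed class $\mathcal G$.

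Our main results are the following bounds on the optimal worst-case cost. As in the abstract, the cost is the total size of the membership queries plus the number of equivalence queries, and $N$ bounds the sizes of $C_T$, $\mathcal O$, $\Sigma$, and the counterexamples.

| Class $\mathcal G$ | Cost |
|---|---|
| all graphs [Funk et al., 2021] | $N^{O(1)}$ |
| proper minor-closed, contains all graphs of treewidth 2 (e.g., planar graphs) | $N^{\Theta(\log N)}$ |
| any other minor-closed class (e.g., forests, outerplanar graphs, bounded pathwidth) | $2^{N^{\Theta(1)}}$ |
| treewidth at most $k$, for $2\le k\le\varepsilon N^2$ | $(N^2/k)^{\Theta(\log N)}$ |
| $d$-degenerate, for fixed $d\ge2$ | $N^{\Theta(\log N)}$ |

Thus polynomial learnability survives no excluded minor and no treewidth bound $o(N^2)$. The threshold $N^2$ is the size of a product of two models of linear size, so the product used by Funk et al. reflects a real obstacle. At the other end, passing from treewidth one to treewidth two lowers the cost from $2^{\Omega(\sqrt N)}$ to quasi-polynomial.

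The upper bounds hold for running time and need only $\mathcal{EL}$-concepts as hypotheses. The lower bounds hold for computationally unbounded learners whose hypotheses are CQs of any size. They therefore apply to every class of CQs that contains the $\mathcal{EL}$-concepts, such as the symmetry-free classes of Funk et al. The ontologies in the lower bounds are formulated in $\mathcal{EL}$ and depend on $N$. All counterexamples are $\mathcal{EL}$-concepts of role depth one, so the complexity of the questions is forced by the ontology and not by the shape of the oracle's replies.

Full proofs are given in the appendix.

**Related work.** Funk et al. [2021] show that neither query type suffices alone under $\mathcal{EL}$-ontologies (assuming $\mathrm P\ne\mathrm{NP}$ in the case of equivalence queries), and that both together fail under $\mathcal{ELI}$-ontologies. Membership queries alone suffice for $\mathcal{ELI}$-concepts without an ontology [ten Cate and Dalmau, 2021] and under certain DL-Lite ontologies [Funk et al., 2022]; see also [Funk, 2025]. Konev et al. [2018] prove lower bounds for learning entire $\mathcal{EL}$-ontologies. We are not aware of earlier bounds for learning concepts under ontologies in terms of the graph structure of membership queries.

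Our algorithm adapts the product-and-minimize scheme of Funk et al. [2021] and combines it with recursive halving as in [Savitch, 1970; Brent, 1974]. Our ontology borrows two devices: concept names that generate a full tree [Konev et al., 2018; Funk et al., 2021], and counterexamples that exclude a single bit string [Funk et al., 2021]. The three growth rates resemble those of monotone branching programs, formulas, and bounded-depth circuits for iterated matrix multiplication [Shamir and Snir, 1980; Nisan and Wigderson, 1997]. Here, however, the structures may be cyclic and need only cover a small fraction of the targets. To handle them, we use strong reachability in vertex orders [Kierstead and Yang, 2003] and a density argument familiar from [Göös et al., 2016; Alweiss et al., 2021].

## 2 Preliminaries

**Concepts and Ontologies.** *$\mathcal{EL}$-concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, with $r$ a role name. An *$\mathcal{EL}$-ontology* is a finite set of inclusions $C\sqsubseteq D$. An *$\mathcal{EL}^r$-ontology* may also contain range restrictions $\exists r^-.\top\sqsubseteq C$. An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$, $\top(a)$, and $r(a,b)$, and $\mathsf{ind}(\mathcal A)$ is its set of individuals. The semantics is standard.

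A *ditree* is a tree whose edges are directed away from the root and carry one role name each. We identify $\mathcal{EL}$-concepts with finite ditrees, viewed as ABoxes or as unary CQs. The *size* $\|\cdot\|$ of an object is its number of symbols, where each name counts as one symbol. We write $[m]=\{1,\dots,m\}$.

**Graphs.** The *graph* of an ABox or digraph is obtained by forgetting labels, directions, loops, and multiplicities. We write $\mathrm{TW}_k$ for the class of graphs of treewidth at most $k$. A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ larger neighbors. A class is *proper* if it omits some graph. We use the following facts.

- For every proper minor-closed class, there is a $d$ such that all its members are $d$-degenerate [Mader, 1967].
- Every graph in $\mathrm{TW}_2$ is 2-degenerate and is a subgraph of a two-terminal series-parallel graph, that is, a graph built from single edges by series and parallel composition (see [Bodlaender, 1998]).

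**Learners and Cost.** A *$\mathcal G$-learner* uses in membership queries only ABoxes whose graph is in $\mathcal G$. It continues until an equivalence query is answered with "yes". A *run* is an initial part of a dialogue in which all answers are correct for the target; it may end with an unanswered query. The run has *scale* $N$ if $\|C_T\|$, $\|\mathcal O\|$, $|\Sigma|$, and the sizes of its counterexamples are all at most $N$. Its *cost* is the total size of its membership queries plus the number of its equivalence queries.

Let $\mathsf{cost}_{\mathcal G}(N)$ be the least bound that some $\mathcal G$-learner meets on all runs of scale $N$, for $\mathcal{EL}$-concepts under $\mathcal{EL}^r$-ontologies. Polynomial time learnability and polynomial query learnability by a $\mathcal G$-learner, in the sense of Funk et al., both imply $\mathsf{cost}_{\mathcal G}(N)=N^{O(1)}$.

**Universal and Compact Models.** For an $\mathcal{EL}$-ontology $\mathcal O$, the *chase* of $\mathcal A$ is obtained by exhaustively repairing violated inclusions $C\sqsubseteq D$, each time attaching a fresh copy of the ditree $D$ at the violating element. The chase is a model of $\mathcal A$ and $\mathcal O$, and it satisfies a CQ $q(a)$ iff $\mathcal A,\mathcal O\models q(a)$.

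For an $\mathcal{EL}^r$-ontology $\mathcal O$, let $\mathsf{sub}$ consist of $\top$, the concept names in $\Sigma$, and all $\mathcal{EL}$-concepts that occur as subconcepts in $\mathcal O$. Let $C_r$ be the conjunction of all $C$ with $\exists r^-.\top\sqsubseteq C\in\mathcal O$. The *compact model* $\mathcal C_{\mathcal A}$ consists of the individuals of $\mathcal A$ and an *anonymous* element $c_{r,D}$ for each $\exists r.D\in\mathsf{sub}$. Their *types* are
$$\mathsf{tp}(a)=\{E\in\mathsf{sub}\mid\mathcal A,\mathcal O\models E(a)\},\qquad \mathsf{tp}(c_{r,D})=\{E\in\mathsf{sub}\mid\mathcal O\models D\sqcap C_r\sqsubseteq E\}.$$
Each element satisfies the concept names in its type. The edges are those of $\mathcal A$ and all $r(e,c_{r,D})$ with $\exists r.D\in\mathsf{tp}(e)$. Concept names outside $\Sigma$ are irrelevant and are ignored. The following is standard [Baader et al., 2008; Lutz et al., 2009].

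**Lemma 1.** *$\mathcal C_{\mathcal A}$ is a model of $\mathcal A$ and $\mathcal O$ and is computable in polynomial time. An element $e$ satisfies $E\in\mathsf{sub}$ iff $E\in\mathsf{tp}(e)$. An individual $a$ satisfies an $\mathcal{EL}$-concept $C$ over $\Sigma$ in $\mathcal C_{\mathcal A}$ iff $\mathcal A,\mathcal O\models C(a)$.*

The direct product of two models of $\mathcal O$ is again a model of $\mathcal O$. A pair satisfies an $\mathcal{EL}$-concept in the product iff both of its components do.

## 3 Learning with ABoxes of Bounded Treewidth

We begin with the upper bound.

**Theorem 1.** *For every $k\ge2$, there is a $\mathrm{TW}_k$-learner for $\mathcal{EL}$-concepts under $\mathcal{EL}^r$-ontologies that takes time $(2+N^2/k)^{O(\log N)}$ on runs of scale $N$. Its hypotheses are $\mathcal{EL}$-concepts, it does not need to know $N$, and the constant in the exponent is independent of $k$.*

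We first give a polynomial time algorithm whose membership queries have treewidth $O(N^2)$, and then trade treewidth for size. In this section, $n$ is the number of nodes of the ditree $C_T$. ABoxes may contain assertions $D(a)$ with $D\in\mathsf{sub}$. Before a query is posed, each such assertion is replaced with a copy of the ditree $D$ attached at $a$. This preserves the answer and every treewidth bound $k\ge1$.

### 3.1 Algorithm Overview

Let $\mathcal P$ be a finite model of $\mathcal O$. An ABox $\mathcal B$ is *typed by* $\mathcal P$ via a map $\pi$ if $\pi$ preserves role assertions and the concepts asserted for each $a$ are exactly the members of $\mathsf{sub}$ that $\pi(a)$ satisfies. Whatever $\mathcal B$ and $\mathcal O$ entail for $a$ then holds at $\pi(a)$, so these concepts form the type of $a$ in $\mathcal C_{\mathcal B}$.

A *match* in $(\mathcal B,b)$ is a homomorphism from $C_T$ to $\mathcal C_{\mathcal B}$ that sends the root to $b$. By Lemma 1, a membership query tests whether a match exists.

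The subroutine $\mathsf{extract}(\mathcal P,e)$ takes an element $e$ that satisfies $C_T$ in $\mathcal P$ and returns a ditree. The main algorithm is as follows.

1. Let $\mathcal P_0$ have one element $e_0$, with all concept names and role loops from $\Sigma$. Set $\mathcal H:=\mathsf{extract}(\mathcal P_0,e_0)$.
2. Pose $\mathcal H$, read as a concept, as an equivalence query. Stop if the answer is "yes".
3. Given a counterexample $(\mathcal A,a)$, set $\mathcal H:=\mathsf{extract}(\mathcal C_{\mathcal H}\times\mathcal C_{\mathcal A},(x_0,a))$, where $x_0$ is the root of $\mathcal H$. Go to Step 2.

### 3.2 The extract Subroutine

The subroutine maintains a ditree $\mathcal H$ typed by $\mathcal P$ via some $\pi$, with certain leaves marked as *open*. Initially, $\mathcal H$ is a single open node $x_0$ with $\pi(x_0)=e$.

Let $\mathcal B(\mathcal H)$ be the disjoint union of $\mathcal H$ and $\mathcal P$, the latter typed by the identity, extended with $r(x,e')$ whenever $x$ is open and $r(\pi(x),e')$ is an edge of $\mathcal P$. While there is an open leaf, the subroutine performs two steps.

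**Unfold.** Take an open leaf $x$ of least depth and unmark it. For every edge $r(\pi(x),e')$ of $\mathcal P$, give $x$ a new open $r$-child $y$ with $\pi(y)=e'$.

**Prune.** As long as possible, delete a leaf other than $x_0$ such that the membership query $(\mathcal B(\mathcal H),x_0)$ is still answered with "yes" after the deletion.

**Lemma 2.** *If $e$ satisfies $C_T$ in $\mathcal P$, then $\mathsf{extract}(\mathcal P,e)$ stops after at most $n^2$ Unfold steps, and $\mathcal H$ has at most $n$ nodes after each Prune step. The result $(\mathcal H,x_0)$ has a match, and every match has all nodes of $\mathcal H$ in its image.*

**Lemma 3.** *The algorithm poses at most $n(n|\mathsf{sub}|+1)$ equivalence queries and runs in polynomial time. In a run of scale $N$, every $\mathcal B(\mathcal H)$ has $O(N^2)$ individuals.*

### 3.3 Reducing the Treewidth

We use a small digraph of treewidth two into which all small colored trees map.

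**Lemma 4.** *For $\kappa,t\ge1$ and $i\in[\kappa]$, one can construct in time $(2\kappa)^{O(t)}$ a rooted digraph $L$ of treewidth at most two, with vertices colored by $[\kappa]$, that has the following property. Every $[\kappa]$-colored directed tree with at most $2^t$ nodes and root color $i$ has a homomorphism to $L$ that preserves colors and the root.*

Consider a membership query $(\mathcal B,b)$ with $\mathcal B$ typed by $\mathcal P$. Let $g=\lfloor(k+1)/3\rfloor\ge k/4$. Color $\mathsf{ind}(\mathcal B)$ with $\kappa=\lceil|\mathsf{ind}(\mathcal B)|/g\rceil$ colors, using each at most $g$ times. Take $L$ from Lemma 4, with a root $v_0$ that has the color of $b$.

The ABox $\mathcal B^t$ has as individuals all pairs $(v,a)$ of a vertex of $L$ and an individual of $\mathcal B$ that have the same color. It contains

- $D((v,a))$ whenever $D(a)\in\mathcal B$, and
- $r((v,a),(v',a'))$ whenever $v\to v'$ in $L$ and $r(a,a')\in\mathcal B$.

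Its treewidth is at most $3g-1\le k$. If $2^t\ge n$, then $(\mathcal B^t,(v_0,b))$ receives the same answer as $(\mathcal B,b)$. Trying $t=1,2,\dots$ yields Theorem 1.

## 4 Lower Bounds

The following is the main result of the paper.

**Theorem 2.** *There is an $\varepsilon>0$ such that the following bounds hold for all sufficiently large $N$.*

1. *If $\mathcal G$ is the class of $d$-degenerate graphs for a fixed $d\ge1$, then $\mathsf{cost}_{\mathcal G}(N)\ge N^{\Omega(\log N)}$.*
2. *If $2\le k\le\varepsilon N^2$, then $\mathsf{cost}_{\mathrm{TW}_k}(N)\ge(N^2/k)^{\Omega(\log N)}$, uniformly in $k$.*
3. *If $\mathcal G$ excludes a fixed graph of treewidth at most two as a minor, then $\mathsf{cost}_{\mathcal G}(N)\ge2^{N^{\Omega(1)}}$. For forests, the bound is $2^{\Omega(\sqrt N)}$.*

*All bounds hold already for $\mathcal{EL}$-ontologies, and with counterexamples that are $\mathcal{EL}$-concepts of role depth one.*

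Point 2 matches Theorem 1, and so does Point 1 when $d\ge2$. We also obtain a classification of all minor-closed classes.

**Corollary 1.** *Let $\mathcal G$ be minor-closed. Then $\mathsf{cost}_{\mathcal G}(N)$ is*

1. *$N^{O(1)}$ if $\mathcal G$ contains all graphs;*
2. *$N^{\Theta(\log N)}$ if $\mathcal G$ is proper and $\mathrm{TW}_2\subseteq\mathcal G$;*
3. *$2^{N^{\Theta(1)}}$ if $\mathrm{TW}_2\not\subseteq\mathcal G$.*

*Proof.* Point 1 is due to Funk et al. and also follows from Lemma 3. For Point 2, combine Theorem 1 for $k=2$ with Mader's theorem and Point 1 of Theorem 2. The lower bound in Point 3 is Point 3 of Theorem 2. For the upper bound, pose all $\mathcal{EL}$-concepts over $\Sigma$ as equivalence queries in order of size, which takes time $2^{O(N\log N)}$. ∎

The proof of Theorem 2 has two parts. We first construct an ontology under which the learner makes almost no progress until one of its ABoxes explicitly contains a homomorphic image of a hidden tree. We then show that a sparse ABox is unlikely to contain one.

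### 4.1 The Ontology

Let $m,p\ge2$. Below, $b,c\in\{1,2\}$, $\bar b=3-b$, $i\in[m]$, and $j\in[p]$. Among the concept names are $2p$ names $F_j^c$. We write $E_j^c$ for the conjunction of all of them except $F_j^c$, and $E_j$ for the conjunction of all of them except $F_j^1$ and $F_j^2$. The ontology $\mathcal O=\mathcal O_{m,p}$ consists of the following inclusions, where $i<m$ whenever $i+1$ occurs:
$$
\begin{aligned}
&(1)&& X^b\sqsubseteq A_i^b\sqcap\exists r.(X^b\sqcap A_i^{\bar b})\\
&(2)&& \exists r.X^b\sqsubseteq X^b\\
&(3)&& A_i^b\sqsubseteq B_i^b,\qquad B_i^b\sqsubseteq B_{i+1}^b,\qquad B_i^b\sqcap A_{i+1}^b\sqsubseteq X^b\\
&(4)&& X^b\sqcap F_j^c\sqsubseteq Z_j^b\\
&(5)&& \exists s_0.(Z_1^b\sqcap\dots\sqcap Z_p^b)\sqcap\exists s_j.X^c\sqsubseteq\exists s_0.(X^b\sqcap E_j^c).
\end{aligned}
$$
It has size $O(m+p^2)$, and we take $\Sigma$ to be its signature.

A *labeled* digraph has exactly one label from $[m]^2$ at each vertex and may have loops. We write $|G|$ for the number of vertices of $G$, and $T\to G$ if there is a label-preserving homomorphism from $T$ to $G$. For a node $x$ with label $(i,i')$ in a finite labeled directed tree $T$, let
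$$D_x=\exists r.\big(A_i^1\sqcap A_{i'}^2\sqcap D_{y_1}\sqcap\dots\sqcap D_{y_\ell}\big),$$
where $y_1,\dots,y_\ell$ are the children of $x$. Let $D_T$ be the concept of the root. The targets are determined by a tree $T$ and a *key* $w\in\{1,2\}^p$:
$$C_{w,T}=\exists s_0.(F_1^{w_1}\sqcap\dots\sqcap F_p^{w_p}\sqcap D_T)\sqcap\exists s_1.D_T\sqcap\dots\sqcap\exists s_p.D_T.$$

By (1) and induction, $\mathcal O\models X^b\sqsubseteq D_T$ for every $T$. An element that satisfies $X^b$ therefore reveals nothing about $T$. By (3), any element with two different names $A^b_i$ satisfies $X^b$, and by (2), so do its $r$-ancestors. The learner thus cannot test several labels at one individual.

Inclusions (4) and (5) allow the oracle to refute every hypothesis with a *small* and uninformative counterexample. This is essential, because a large counterexample would increase the scale and with it the learner's budget. For $\sigma\in\{1,2\}^p$, the counterexamples are

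- $K_{\sigma,b}$, the conjunction over all $j\in[p]$ of $\exists s_j.X^{\sigma_j}\sqcap\exists s_0.(X^b\sqcap E_j^{\sigma_j})$, and
- $K_\bot$, the conjunction over all $j\in[p]$ of $\exists s_j.X^1\sqcap\exists s_0.(X^1\sqcap E_j)$.

We say that a concept *entails* a unary CQ if, viewed as an ABox, it does so at its root under $\mathcal O$.

**Lemma 5.**
1. *$K_{\sigma,b}$ entails $C_{w,T}$ whenever $w\ne\sigma$.*
2. *$K_\bot$ entails no $C_{w,T}$.*
3. *A unary CQ that is entailed by every $K_{\sigma,b}$ is entailed by $K_\bot$.*

**Lemma 6.** *For every ABox $\mathcal A$, there is a labeled digraph $G_{\mathcal A}$, whose graph is a subgraph of the graph of $\mathcal A$, with the following property. For all $a$, $w$, and $T$, if $\mathcal A,\mathcal O\models C_{w,T}(a)$, then $T\to G_{\mathcal A}$ or $\mathcal A,\mathcal O\models K_{\sigma,b}(a)$ for some $\sigma,b$.*

These lemmas reduce Theorem 2 to a question about graphs.

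**Proposition 1.** *Let $\mathcal G$ be closed under subgraphs, let $1\le S\le2^{p-2}$, and let $T$ be a random labeled directed tree with at most $n$ nodes. Assume that*
$$\Pr[T\to G]\le\frac{|G|}{4S}$$
*for every labeled digraph $G$ with $|G|\le S$ whose graph is in $\mathcal G$. Then every $\mathcal G$-learner has a run under $\mathcal O_{m,p}$ of scale $O(m+p^2+pn)$ and cost greater than $S$, in which all counterexamples are of the form $K_{\sigma,b}$ or $K_\bot$.*

### 4.2 Random Trees in Sparse Graphs

Each point of Theorem 2 uses a different random tree. All random choices below are uniform and independent.

**Lemma 7.** *Let $d<m$, and let $T$ be the complete $(d+1)$-ary tree of depth $h$. Label the root with $(1,i)$ and every $j$-th child with $(j,i)$, choosing $i\in[m]$ at random for each node. If the graph of $G$ is $d$-degenerate, then $\Pr[T\to G]\le|G|\,((d+1)/m)^h$.*

For large $d$, this tree can only have small depth. To reach treewidth $\varepsilon N^2$, we need a tree whose degree is independent of $k$.

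**Lemma 8.** *Let $T$ be the complete ternary tree of depth $h$ with random labels from $[m]^2$. If the graph of $G$ has treewidth at most $k$ and $\alpha=576(k+1)/m^2\le1/2$, then $\Pr[T\to G]\le|G|\,\alpha^h$.*

The proof finds, for any homomorphism, more than $h$ nodes of $T$ whose images can be recovered from a single vertex of $G$ with at most $k+1$ choices each. The difficulty is that the positions of these nodes must also be cheap to describe. We achieve this by making them at least half of a subtree that contains the root.

For excluded minors, let $J_0$ be an edge between two terminals. Let $J_{t+1}$ be the parallel composition of two graphs, each of which is the series composition of two copies of $J_t$.

**Lemma 9.** *For integers $t,e\ge1$, set*
$$\Delta=(t+4)(e+1),\qquad n=(6\Delta)^t,\qquad m=4^tn^2,\qquad S=m^e.$$
*Let $T$ be a directed path with $n+1$ nodes whose $j$-th node has label $(j,i_j)$, with $i_j\in[m]$ random. If $|G|\le S$ and the graph of $G$ has no $J_t$-minor, then $\Pr[T\to G]<S^{-2}$.*

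Theorem 2 follows by inserting these bounds into Proposition 1.

## 5 Conclusion

Polynomial learnability of $\mathcal{EL}$-concepts under $\mathcal{EL}^r$-ontologies requires membership queries of quadratic treewidth, and treewidth two is exactly what a minor-closed class must admit for quasi-polynomial learnability. Several questions remain. We have not determined the exponent in the third case of Corollary 1; for forests, the cost lies between $2^{\Omega(\sqrt N)}$ and $2^{O(N\log N)}$. Our lower bounds carry over to the larger query classes of Funk et al., but we have proved the matching upper bounds only for $\mathcal{EL}$-concepts. It would also be useful to know which syntactic restrictions on ontologies make subsumption queries sufficient.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.
- D. Angluin. Queries and concept learning. *Mach. Learn.* 2, 1988.
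- F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope further. *OWLED*, 2008.
- H. L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. *Theor. Comput. Sci.* 209, 1998.
- R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.
- B. ten Cate, V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ICDT*, 2021.
- M. Frazier, L. Pitt. CLASSIC learning. *Mach. Learn.* 25, 1996.
- M. Funk. *Learning Queries under Description Logic Ontologies.* PhD thesis, Universität Leipzig, 2025.
- M. Funk, J. C. Jung, C. Lutz. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. *IJCAI*, 2021. arXiv:2105.08326.
- M. Funk, J. C. Jung, C. Lutz. Frontiers and exact learning of $\mathcal{ELI}$ queries under DL-Lite ontologies. *IJCAI*, 2022. arXiv:2204.14172.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.
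- H. A. Kierstead, D. Yang. Orderings on graphs and game coloring number. *Order* 20, 2003.
- B. Konev, C. Lutz, A. Ozaki, F. Wolter. Exact learning of lightweight description logic ontologies. *J. Mach. Learn. Res.* 18, 2018.
- C. Lutz, D. Toman, F. Wolter. Conjunctive query answering in the description logic $\mathcal{EL}$ using a relational database system. *IJCAI*, 2009.
- W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174, 1967.
- N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6, 1997.
- W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 1970.
- E. Shamir, M. Snir. On the depth complexity of formulas. *Math. Systems Theory* 13, 1980.

## A Proofs for Section 3

No edge of a compact model leads from an anonymous element to an individual. The nodes that a match sends to individuals therefore form a subtree of $C_T$ that contains the root. We call it the *named part* of the match.

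All compact models have the same anonymous part. Moreover, the concept names and anonymous successors of an individual depend only on its type. This gives the following transfer property.

> $(*)$ Let $f$ be a match in $(\mathcal B,b)$. Let $f'$ map the named part of $f$ to $\mathsf{ind}(\mathcal B')$, preserve edges, and send the root to $b'$. If $f'(x)$ has the same type as $f(x)$ for all $x$ in the named part, then $f'$, extended by $f$ on the remaining nodes, is a match in $(\mathcal B',b')$.

**Proof of Lemma 2.** Every $\mathcal B(\mathcal H)$ is typed by $\mathcal P$, so the types of individuals never change during the subroutine. Initially, $(\mathcal B(\mathcal H),x_0)$ has a match because $e$ satisfies $C_T$ in $\mathcal P$. Prune preserves the existence of a match by definition. For Unfold, consider each edge of $C_T$ that a match sends to an edge $r(x,e')$ with $e'$ in $\mathcal P$. Redirect its lower end to the corresponding new child of $x$. That child has the same type and successors as $e'$, so we obtain a match by $(*)$.

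No edge enters $\mathcal H$ from outside. Hence the nodes of $\mathcal H$ in the image of a match are closed under ancestors. If a match misses a node of $\mathcal H$, it thus misses a leaf other than $x_0$, and by $(*)$ this leaf can be pruned. After Prune, every match therefore covers $\mathcal H$, and $\mathcal H$ has at most $n$ nodes.

It follows that only nodes of depth less than $n$ are unfolded. When the first node of some depth is unfolded, there are at most $n$ nodes of that depth, and none is added later. This gives at most $n^2$ Unfold steps. At the end, no edge leads from $\mathcal H$ to $\mathcal P$, so the matches in $(\mathcal B(\mathcal H),x_0)$ are exactly those in $(\mathcal H,x_0)$. ∎

**Proof of Lemma 3.** Each hypothesis $\mathcal H$ has a match, so it is subsumed by $C_T$ under $\mathcal O$. Every counterexample $(\mathcal A,a)$ thus satisfies $C_T$ and not $\mathcal H$. In particular, $(x_0,a)$ satisfies $C_T$ in $\mathcal C_{\mathcal H}\times\mathcal C_{\mathcal A}$, and Lemma 2 applies to the next hypothesis $\mathcal H'$. Let $\pi_1,\pi_2$ be the components of the map by which $\mathcal H'$ is typed.

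The map $\pi_1$ preserves edges and the root, and $\mathsf{tp}(x)\subseteq\mathsf{tp}(\pi_1(x))$ for all $x$. Extended by the identity on anonymous elements, it is a homomorphism from $\mathcal C_{\mathcal H'}$ to $\mathcal C_{\mathcal H}$. Composing it with a match in $\mathcal H'$ gives a match in $\mathcal H$, which covers $\mathcal H$. Consequently,
$$\pi_1(\mathsf{ind}(\mathcal H'))\supseteq\mathsf{ind}(\mathcal H),$$
and the number of nodes does not decrease.

If the number of nodes stays the same, then $\pi_1$ is an isomorphism of the underlying role-labeled trees. In this case some inclusion $\mathsf{tp}(x)\subseteq\mathsf{tp}(\pi_1(x))$ is strict. Otherwise $\mathcal H'$ and $\mathcal H$ would be the same concept, and $\pi_2$ would show that $a$ satisfies it in $\mathcal C_{\mathcal A}$. There are thus at most $n|\mathsf{sub}|+1$ hypotheses for each of the $n$ possible numbers of nodes.

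Both $\mathcal C_{\mathcal H}$ and $\mathcal C_{\mathcal A}$ have $O(N)$ elements, each with $O(N)$ outgoing edges. The product has $O(N^2)$ elements, and an Unfold step adds $O(N^2)$ nodes to a tree with at most $n$ nodes. The same bounds hold for $\mathcal P_0$. This bounds the number of individuals of $\mathcal B(\mathcal H)$, and every step takes polynomial time. ∎

**Proof of Lemma 4.** We define digraphs $L_t(i,j)$ with a source $u$ of color $i$ and a sink $v$ of color $j$. Let $L_0(i,j)$ be the edge $u\to v$. For $L_{t+1}(i,j)$, start with the *frame* that has the edges
$$u\to v,\qquad u\to z_a\to v,\qquad z_a\to y_{ab}\to x_{abc}\qquad(a,b,c\in[\kappa]),$$
where each new vertex is colored with its last index. Replace every edge of the frame with a copy of $L_t$ that has the appropriate end colors.

The frame has treewidth two and at most $5\kappa^3$ edges. Every $L_t$ contains the edge from its source to its sink, so the replacement glues graphs along edges and preserves treewidth at most two. Moreover, $L_t$ has at most $(5\kappa^3)^t$ edges.

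A *link* is a colored directed tree whose root has exactly one child, together with a distinguished leaf. Its *weight* is the number of nodes other than the root and that leaf.

*Claim.* Every link of weight less than $2^t$ maps to the $L_t(i,j)$ with the same end colors, with the root sent to $u$ and the distinguished leaf to $v$.

A link of weight zero maps to the edge $u\to v$. This settles $t=0$. Now consider a link of weight $\omega$ with $1\le\omega<2^{t+1}$. Charge each inner node of the path from the root to the distinguished leaf for itself and for the subtrees that branch off there. Let $z$ be a weighted median, and let $a$ be its color.

The link from the root to $z$ and the link from $z$ to the distinguished leaf, both without the subtrees that branch off at $z$, have weight at most $\omega/2<2^t$. By induction, they map to the copies on $u\to z_a$ and $z_a\to v$.

Each subtree that branches off at $z$ has fewer than $2^{t+1}$ nodes. It thus has a node $y$ whose removal leaves components with fewer than $2^t$ nodes. Let $b$ be the color of $y$. The link from $z$ to $y$ maps to the copy on $z_a\to y_{ab}$. Each child subtree of $y$, together with $y$ and with any leaf distinguished, is a link of weight less than $2^t$. It maps to the copy on some $y_{ab}\to x_{abc}$. This proves the claim.

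Obtain $L$ by identifying the sources of $L_t(i,1),\dots,L_t(i,\kappa)$. A tree with at most $2^t$ nodes is a single node or a union of links of weight less than $2^t$ that share only the root. It therefore maps to $L$. ∎

**Proof of Theorem 1.** The ABox $\mathcal B^t$ is typed by $\mathcal P$ through its projection to $\mathcal B$, so $(v,a)$ has the same type as $a$. By $(*)$, a match in $(\mathcal B^t,(v_0,b))$ yields one in $(\mathcal B,b)$.

Conversely, let $2^t\ge n$ and let $f$ be a match in $(\mathcal B,b)$. Give each node $x$ of the named part the color of $f(x)$. Lemma 4 provides a homomorphism $\lambda$ from the named part to $L$, and $(*)$ applies to $x\mapsto(\lambda(x),f(x))$. The two queries thus have the same answer.

For $t=1,2,\dots$, the learner runs the algorithm of Section 3.1 with $\mathcal B^t$ in place of $\mathcal B$ in every membership query. It abandons attempt $t$ if a pruned tree has more than $2^t$ nodes, or if $2^t(2^t|\mathsf{sub}|+1)$ equivalence queries have failed. Whatever the answers are, an attempt then takes polynomially many steps in $2^t+N$, apart from constructing the ABoxes $\mathcal B^t$.

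By Lemmas 2 and 3, any attempt with $2^t\ge n$ succeeds. Hence $2^t\le2N$ throughout, every $\mathcal B$ has $O(N^2)$ individuals, and $\kappa=O(1+N^2/k)$. The total time is $N^{O(1)}(2\kappa)^{O(\log N)}=(2+N^2/k)^{O(\log N)}$. ∎

## B Proofs for Section 4.1

**Proof of Lemma 5.** Let $\mathcal X^b$ be the infinite $m$-ary $r$-ditree in which every node satisfies $X^b$ and all $A_i^b$ and $B_i^b$, and every $i$-th child additionally satisfies $A_i^{\bar b}$ and $B_i^{\bar b},\dots,B_m^{\bar b}$.

Obtain $\mathcal I_{\sigma,b}$ from the ditree $K_{\sigma,b}$ by identifying each leaf labeled $X^c$ with the root of a fresh copy of $\mathcal X^c$, and then adding the $Z$-names required by (4). Obtain $\mathcal I_\bot$ from $K_\bot$ in the same way.

These interpretations satisfy (1)–(4) by construction. They also satisfy (5). In $\mathcal I_{\sigma,b}$, the names $Z_j^{\bar b}$ are empty, and the root satisfies $\exists s_j.X^c$ only for $c=\sigma_j$. The required $s_0$-successors are therefore present. In $\mathcal I_\bot$, the names $Z^2_j$ are empty and the $j$-th $s_0$-successor lacks $Z_j^1$, so the left-hand side of (5) never holds.

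Everything added in the construction is forced by $\mathcal O$. Hence $K_{\sigma,b}$ entails a unary CQ iff the CQ holds at the root of $\mathcal I_{\sigma,b}$, and likewise for $K_\bot$ and $\mathcal I_\bot$.

For Point 1, choose $j$ with $w_j\ne\sigma_j$. Then $E_j^{\sigma_j}$ contains all of $F_1^{w_1},\dots,F_p^{w_p}$, and it remains to use $\mathcal O\models X^c\sqsubseteq D_T$ for $c\in\{1,2\}$. Point 2 holds because the $j$-th $s_0$-successor in $\mathcal I_\bot$ satisfies neither $F_j^1$ nor $F_j^2$.

We prove Point 3 first for $\mathcal{EL}$-concepts. The roots satisfy no concept names and have only $s_j$-successors with $0\le j\le p$. It thus suffices to consider a concept $\exists s_j.D$ that holds at the root of every $\mathcal I_{\sigma,b}$. If $j\ge1$, then taking $\sigma_j=1$ shows that $D$ holds at the root of $\mathcal X^1$, and we are done.

Now consider $\exists s_0.D$. Write $e_j^c$ for an $s_0$-successor that stems from $X^1\sqcap E_j^c$. Its subtree depends only on $j$ and $c$. There is a $j$ such that $D$ holds at both $e_j^1$ and $e_j^2$. Otherwise, choosing a failing value $\sigma_j$ for each $j$ would refute $\exists s_0.D$ in $\mathcal I_{\sigma,1}$.

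For this $j$, neither $F_j^1$ nor $F_j^2$ is a top-level conjunct of $D$. No $Z$-name occurs in $D$, since each of them is empty in some $\mathcal I_{\sigma,b}$. Apart from these names at its root, the subtree of $e_j^1$ equals that of the $j$-th $s_0$-successor in $\mathcal I_\bot$. The latter therefore satisfies $D$.

Finally, let $q(x)$ be a CQ that holds at the root of every $\mathcal I_{\sigma,b}$. Exhaustively identify variables that have a common successor. Every homomorphism from $q$ to a ditree factors through the resulting CQ $q'$. Since such a homomorphism exists and sends $x$ to the root, $q'$ is a disjoint union of ditrees, one of which has root $x$. It suffices to map each component to $\mathcal I_\bot$. The component of $x$ is covered by the case of concepts.

Any other component is a concept $D$ that holds somewhere in every $\mathcal I_{\sigma,b}$, and thus contains no $Z$-name. There are three cases.

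- $D$ has a top-level conjunct $\exists s_j.D'$. Then $D$ holds at all the roots, and the case of concepts applies.
- $D$ has an $F$-name as a top-level conjunct. Then $\exists s_0.D$ holds at all the roots, and the case of concepts applies.
- Neither is true. Consider $\mathcal I_{\sigma,1}$ with $\sigma=(1,\dots,1)$. If $D$ holds at its root, then $D$ is equivalent to $\top$. Otherwise, $D$ holds in a copy of $\mathcal X^1$ without using the additional $F$- and $Z$-names at the top of that copy. Since $\mathcal I_\bot$ contains $\mathcal X^1$, it satisfies $D$ somewhere. ∎

**Proof of Lemma 6.** Let $\mathcal U$ be the chase of $\mathcal A$. Call an element of $\mathcal U$ *plain* if it satisfies neither $X^1$ nor $X^2$. Every element created by (1) or (5) satisfies some $X^b$, so all plain elements are individuals of $\mathcal A$. By (3), a plain element satisfies at most one $A_i^1$ and at most one $A_{i'}^2$.

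The vertices of $G_{\mathcal A}$ are the plain elements that satisfy some $A_i^1\sqcap A_{i'}^2$, labeled with the unique such $(i,i')$. Its edges are the $r$-edges between them, all of which belong to $\mathcal A$.

Suppose that $a$ satisfies $C_{w,T}$ in $\mathcal U$. For $0\le j\le p$, let $e_j$ be the witnessing $s_j$-successor. If some $e_j$ is plain, then by (2) so is everything reachable from it along $r$-edges. As $e_j$ satisfies $D_T$, we obtain $T\to G_{\mathcal A}$.

Otherwise, there are $b$ and $\sigma$ such that $e_0$ satisfies $X^b$ and $e_j$ satisfies $X^{\sigma_j}$ for all $j\ge1$. By (4), $e_0$ satisfies all $Z_j^b$. By (5), $a$ satisfies $K_{\sigma,b}$ in $\mathcal U$, and thus $\mathcal A,\mathcal O\models K_{\sigma,b}(a)$. ∎

**Proof of Proposition 1.** Consider the following *default answers*, which do not depend on the target.

- A membership query $(\mathcal A,a)$ is answered with "yes" iff $\mathcal A,\mathcal O\models K_{\sigma,b}(a)$ for some $\sigma,b$.
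- An equivalence query $q$ is answered with a positive counterexample $K_{\sigma,b}$ that does not entail $q$, if there is one. Otherwise, it is answered with the negative counterexample $K_\bot$.

Run the learner against these answers and take the longest initial part of cost at most $S$. It contains at most $S$ queries. Now draw $T$, choose $w$ uniformly, and let the target be $C_{w,T}$. We bound the probability that an answer in this part is wrong.

An answer $K_\bot$ is always correct, by Points 2 and 3 of Lemma 5. By Point 1, an answer "yes" or $K_{\sigma,b}$ can be wrong only if $w$ equals the $\sigma$ that gave rise to it. These events have total probability at most $S2^{-p}\le1/4$.

By Lemma 6, an answer "no" to $(\mathcal A,a)$ can be wrong only if $T\to G_{\mathcal A}$. The numbers $|G_{\mathcal A}|\le\|\mathcal A\|$ sum to at most $S$, so these events also have total probability at most $1/4$.

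With probability at least $1/2$, all answers are thus correct. The learner has not finished, and its next query raises the cost above $S$. The ontology and signature have size $O(m+p^2)$, the counterexamples have size $O(p^2)$, and the target has size $O(pn)$. ∎

By averaging over coin tosses, the same argument shows that a randomized learner exceeds cost $S$ with probability at least $1/2$ on some target.

## C Proofs for Section 4.2

**Proof of Lemma 7.** Order the vertices of $G$ so that each has at most $d$ larger neighbors, and consider a homomorphism from $T$ to $G$. The $d+1$ children of a node have distinct labels and hence distinct images. Each of these images is equal or adjacent to the image of the parent, so one of them is not larger than it. Some root-to-leaf path of $T$ is therefore mapped to a sequence $v_0\ge v_1\ge\dots\ge v_h$ in which consecutive vertices are equal or adjacent.

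Counting from $v_h$ backwards, there are at most $|G|(d+1)^h$ such sequences. For each of them, the first components of the labels determine the only path of $T$ that can be mapped to it. The second components agree with probability $m^{-(h+1)}$. A union bound finishes the proof. ∎

For Lemma 8, we need a property of orders on trees. Let $\prec$ be a linear order on the nodes of $T$ and let $z$ be a node. A node $y$ is a *record for $z$* if it is the $\prec$-largest node on the undirected path from $z$ to $y$. In particular, $z$ is a record for itself.

**Lemma 10.** *For every linear order on the complete ternary tree of depth $h$, there are a subtree $W$ that contains the root and a node $z\in W$ such that the number $\rho$ of records for $z$ in $W$ satisfies $\rho>h$ and $|W|\le2\rho$.*

*Proof.* For a leaf $x$, set $\mathsf{val}(x)=x$. For an inner node $x$, let $\mathsf{val}(x)$ be the larger of $x$ and the median of the values of its three children. The value of $x$ is a node in the subtree of $x$, so siblings have distinct values. Also, $x\preceq\mathsf{val}(x)$.

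Let $x_0$ be the root, let $x_{i+1}$ be the child of $x_i$ with the least value, and set $z=x_h$. Writing $\theta_i=\mathsf{val}(x_i)$, we have $\theta_0\succ\theta_1\succ\dots\succ\theta_h$.

Grow a tree $W_i$ from $x_i$ as follows: whenever a node $y$ of $W_i$ satisfies $y\prec\theta_i$, add the two children of $y$ with the larger values. This is well defined and maintains the invariant $\mathsf{val}(y)\succeq\theta_i$. Indeed, if $y\prec\theta_i\preceq\mathsf{val}(y)$, then $y$ is not a leaf of the ternary tree, and $\mathsf{val}(y)$ is the median of its children's values.

Since $W_i$ does not contain $x_{i+1}$, the trees $W_0,\dots,W_h$ are disjoint. Together they form a subtree $W$ that contains the root and $z$.

Let $y$ be a leaf of $W_i$, so that $y\succeq\theta_i$. Every other node on the path from $z$ to $y$ is an inner node of $W_i$ or some $x_j$ with $j>i$. In both cases it is smaller than $\theta_i$. Hence $y$ is a record for $z$. Each of the $h+1$ trees $W_i$ has more leaves than inner nodes, which gives both inequalities. ∎

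**Proof of Lemma 8.** Root a tree decomposition of width at most $k$ of the graph of $G$. The *top bag* of a vertex is the bag closest to the root that contains it. Order the vertices linearly so that vertices with deeper top bags are smaller. Let $R(v)$ consist of $v$ and all $u>v$ that are joined to $v$ by a path whose inner vertices are smaller than $v$.

Then $|R(v)|\le k+1$. To see this, let $\beta$ be the top bag of $v$. A vertex $y\le v$ that occurs in the subtree of $\beta$ occurs only there, since otherwise its top bag would be a proper ancestor of $\beta$. By induction along the path, every $u\in R(v)$ occurs in the subtree of $\beta$. The top bag of $u$ is no deeper than $\beta$, so $u\in\beta$.

A *pattern of order $\rho$* is a triple $(W,Y,z)$, where $W$ is a subtree of $T$ that contains the root, $z\in Y\subseteq W$, $|Y|=\rho$, and $|W|\le2\rho$. To encode a pattern, list the nodes of $W$ in preorder. For each, state which of its three children are in $W$, and whether it is $z$, in $Y\setminus\{z\}$, or outside $Y$. There are 24 options per node, and the list determines its own end. Padding it to length $2\rho$ shows that there are at most $24^{2\rho}=576^\rho$ patterns of order $\rho$.

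Given a pattern and $y\in Y\setminus\{z\}$, let $y'$ be the last member of $Y$ before $y$ on the path from $z$ to $y$. Call a map $f$ from $Y$ to the vertices of $G$ *admissible* if $f(y)\in R(f(y'))$ for all such $y$. There are at most $|G|(k+1)^{\rho-1}$ admissible maps. They do not depend on the labels of $T$, and each preserves labels with probability $m^{-2\rho}$.

Now let $f$ be a homomorphism from $T$ to $G$. Order $T$ so that $x\prec y$ implies $f(x)\le f(y)$. Take $W$ and $z$ from Lemma 10, and let $Y$ be the set of records for $z$ in $W$. This is a pattern of some order $\rho>h$. For $y\in Y\setminus\{z\}$, we have $y'\prec y$, and all nodes strictly between $y'$ and $y$ on the path are smaller than $y'$. The image of the path from $y'$ to $y$ thus shows that $f(y)\in R(f(y'))$. Hence the restriction of $f$ to $Y$ is admissible and preserves labels. A union bound gives
$$\Pr[T\to G]\le\sum_{\rho>h}576^\rho\,|G|\,(k+1)^{\rho}\,m^{-2\rho}=|G|\sum_{\rho>h}\alpha^\rho\le|G|\,\alpha^h.\qquad\blacksquare$$

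**Proof of Lemma 9.** A vertex with label $(j,i)$ lies in *layer* $j$ and has *letter* $i$. We consider only the layers $1,\dots,n+1$. A *bundle* of length $\ell\ge1$ from $u$ to $v$ is a non-empty set $\Phi$ of directed paths from $u$ to $v$ that pass through $\ell+1$ consecutive layers in increasing order and have pairwise distinct letter sequences. Its *deficiency* is
$$\delta(\Phi)=\ell-1-\log_m|\Phi|.$$

*Claim.* Let $0\le i\le t$, and let $\Phi$ be a bundle from $u$ to $v$ of length at least $(6\Delta)^i$ with $\delta(\Phi)\le\Delta-i(e+1)$. Then the union of the paths in $\Phi$ has a subgraph with at most $2^i$ vertices per layer that contains $J_i$ as a minor, with $u$ and $v$ in the branch sets of the two terminals.

For $i=0$, take any path in $\Phi$. Now let $i<t$, and let $\Phi$ have length $\ell$ and satisfy the assumptions for $i+1$.

For a set $Y$ of inner vertices, let $\Phi_Y$ consist of the paths in $\Phi$ that contain $Y$. Choose an inclusion-maximal $Y$ with $|\Phi_Y|\ge m^{-|Y|/2}|\Phi|$. The vertices of $Y$ lie in distinct layers, so $|\Phi_Y|\le m^{\ell-1-|Y|}$. It follows that $|Y|\le2\delta(\Phi)\le2\Delta$. By maximality,

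> $(\dagger)$ every inner vertex outside $Y$ lies on fewer than $m^{-1/2}|\Phi_Y|$ paths of $\Phi_Y$.

Some two consecutive members $u',v'$ of $Y\cup\{u,v\}$ are at least $\ell/(2\Delta+1)\ge2(6\Delta)^i$ layers apart. Fix a layer between them that is at distance at least $(6\Delta)^i$ from both.

Consider any $\Psi\subseteq\Phi_Y$ with $|\Psi|\ge|\Phi_Y|/2$. Some vertex $z$ in the fixed layer lies on at least
$$|\Psi|/S\ge|\Phi|\,m^{-|Y|/2-e-1}$$
paths of $\Psi$. Take the segments of these paths from $u'$ to $z$, and let $\ell'$ be their length. The inner layers of these segments contain no vertex of $Y$. Any one letter sequence on the segment is therefore shared by at most $m^{(\ell-1-|Y|)-(\ell'-1)}$ paths of $\Phi_Y$. Keeping one segment for each letter sequence gives a bundle from $u'$ to $z$ of deficiency at most
$$\delta(\Phi)-|Y|/2+e+1\le\Delta-i(e+1).$$
The same holds from $z$ to $v'$. Apply the induction hypothesis to both bundles. In the union of $\Psi$, we obtain a subgraph between $u'$ and $v'$ that has at most $2^i$ vertices per layer and contains the series composition of two copies of $J_i$ as a minor, with terminals at $u'$ and $v'$.

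Do this first for $\Psi=\Phi_Y$. The resulting subgraph has at most $2^in$ vertices other than $u'$ and $v'$, none of them in $Y$. By $(\dagger)$, they meet at most a fraction $2^in/\sqrt m=2^{i-t}\le1/2$ of the paths in $\Phi_Y$. We can thus repeat the construction with $\Psi$ the set of paths that avoid them.

The two subgraphs share only $u'$ and $v'$. Add the segments from $u$ to $u'$ and from $v'$ to $v$ of any path in $\Phi_Y$. The result has at most $2^{i+1}$ vertices per layer and contains $J_{i+1}$ as required. This proves the claim.

Suppose now that $\Pr[T\to G]\ge S^{-2}$. Then at least $m^{n+1-2e}$ letter sequences are realized by paths through all $n+1$ layers. Choose one path for each. At least $m^{n+1-4e}$ of these paths have the same two ends. They form a bundle of length $n=(6\Delta)^t$ and deficiency at most $4e\le\Delta-t(e+1)$. By the claim, the graph of $G$ has a $J_t$-minor, a contradiction. ∎

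## D Proof of Theorem 2

Let $c_0$ be a constant such that the scale in Proposition 1 is at most $c_0(m+p^2+pn)$.

**Points 1 and 2.** Set $m=\lfloor N/(2c_0)\rfloor$ and $p=\lfloor N^{1/3}\rfloor$. Let $h$ be the largest depth for which the tree of Lemma 7, respectively Lemma 8, has at most $\sqrt N$ nodes. Then $h=\Theta(\log N)$. For large $N$, the scale is at most $N$, and every $S\le m^{2h}$ satisfies $S\le2^{p-2}$.

For Point 1, Lemma 7 lets us apply Proposition 1 with
$$S=\tfrac14\,(m/(d+1))^h=N^{\Omega(\log N)}.$$

For Point 2, there is an absolute constant $c_1\ge2$ such that $\alpha\le c_1k/N^2$ for large $N$. Set $\varepsilon=c_1^{-2}$. If $k\le\varepsilon N^2$, then $\alpha\le(k/N^2)^{1/2}\le1/2$. Lemma 8 lets us apply Proposition 1 with
$$S=\tfrac14\,\alpha^{-h}\ge(N^2/k)^{h/2-1}.$$

**Point 3.** Every two-terminal series-parallel graph is a minor of some $J_t$, with terminals preserved. This follows by induction, because $J_{t+1}$ contains $J_t$ and both the series and the parallel composition of two copies of $J_t$ as such minors. Hence the excluded graph is a minor of some $J_t$ with $t\ge1$. We may thus assume that $\mathcal G$ is the class of all graphs without a $J_t$-minor.

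Take the parameters of Lemma 9 and set $p=\lceil\log_2S\rceil+2$. Since $S\ge4$, the lemma gives $\Pr[T\to G]\le|G|/(4S)$, and Proposition 1 applies. For fixed $t$, we have $n=O(e^t)$, $m=O(e^{2t})$, and $p=O(e\log e)$, so the scale is $O(e^{2t+1})$. We can therefore choose $e=\Omega(N^{1/(2t+1)})$, and the cost exceeds $S\ge2^e=2^{N^{\Omega(1)}}$.

For forests, let $m=p\ge4$ and $S=2^{p-2}$. Let $T$ be a directed path with $p$ nodes, labeled as in Lemma 9. Its labels are distinct, so every homomorphic image of it is a simple path. In a forest, such a path is determined by its ends. For $|G|\le S$, we obtain
$$\Pr[T\to G]\le\frac{|G|^2}{p^p}\le\frac{|G|}{4S}.$$
Proposition 1 gives a run of scale $O(p^2)$ and cost greater than $2^{p-2}$. This is the bound $2^{\Omega(\sqrt N)}$. ∎
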